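# Stochastic Extragradient with Signed Stepsizes: Fourth-Order Matching without Anchoring and a Tight $T^{-8}$ Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Chae, Yun and Kim showed that flip-flop shuffling and anchoring let same-sample stochastic extragradient (SEG) match a deterministic method to second order. On strongly monotone finite sums with Lipschitz Hessians, this gives squared error $\tilde O(T^{-4})$ after $T$ steps. They asked whether matching is possible without anchoring, and whether the Hessian assumption can be relaxed. We construct a fixed sequence of ordinary SEG steps, some with negative stepsizes, that achieves *fourth*-order matching under Lipschitz Hessians and second-order matching with no Hessian assumption. For a fixed number of components, the resulting rates are $O(T^{-8})$ and $O(T^{-4})$. We also prove an $\Omega(T^{-8})$ lower bound under Lipschitz Hessians. It covers every instance-independent order and all stepsizes, of either sign, that satisfy a size and stability condition. With anchoring, our construction improves their monotone rate from $\tilde O(T^{-1/3})$ to $O(T^{-3/5})$.

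## 1 Introduction

We consider finite-sum minimax problems
$$\min_x\max_y\ f(x,y)=\frac1n\sum_{i=1}^n f_i(x,y),$$
with saddle gradients $F_i=(\nabla_xf_i,-\nabla_yf_i)$ and $F=\frac1n\sum_iF_i$. Same-sample SEG holds one iterate and updates it by
$$w_t=z_t-\alpha_tF_{i_t}z_t,\qquad z_{t+1}=z_t-\beta_tF_{i_t}w_t. \tag{1}$$

The method SEG-FFA of Chae, Yun and Kim [1] runs (1) through a permutation and its reverse. It then *anchors*, that is, averages the first and last points of the epoch. With stepsize $\eta$, an epoch is within $O(\eta^3)$ of a deterministic extragradient (EG) step. This yields $\tilde O(1/(nK^4))$ after $K$ epochs on strongly monotone problems. A recent survey [2] lists this as the best shuffling rate for these problems, with no accompanying lower bound.

An $O(\eta^3)$ error is what Taylor's theorem provides under Lipschitz Hessians, so one might expect further progress to require more derivatives. This leads to our question.

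> ***With no additional smoothness, how fast can same-sample SEG be made by choosing only its order and its stepsizes?***

We show that the answer is twice the exponent suggested by Taylor's theorem.

### 1.1 Our Contributions

Let the Hessians be $\gamma$-Hölder. The case $\gamma=1$ is the setting of [1], and $\gamma=0$ means that only the gradients are assumed Lipschitz.

- We construct *SEG with signed stepsizes* (SEG-SS). Without anchoring, its epoch matches a convergent deterministic method with error $O(\eta^{3+2\gamma})$ (Theorem 5.1). This answers the closing question of [1].
- On strongly monotone problems, SEG-SS has squared error $O(T^{-4-4\gamma})$ (Theorem 5.2).
- We prove a corresponding lower bound (Theorem 4.1). Under Lipschitz Hessians, the best rate over all admissible schedules is $\Theta(T^{-8})$. Without the extrapolation step, no admissible schedule beats $T^{-2}$ (Proposition 4.2).
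- With anchoring, SEG-SS has rate $O(T^{-(1+2\gamma)/(3+2\gamma)})$ on (star-)monotone problems (Theorem 5.3). In particular, the $T^{-1/3}$ rate of [1] is attainable with neither their Hessian assumption nor their variance assumption.

**Table 1.** Rates for fixed $n$. The measures are the final $\|z-z^*\|^2$ (strongly monotone) and the best $\|Fz\|^2$ (monotone).

| Method | Hessian assumption | Strongly monotone | Monotone |
|---|---|---|---|
| SEG with reshuffling [1, 3] | none | $\tilde O(T^{-2})$ | can diverge |
| SEG-FFA [1] | Lipschitz | $\tilde O(T^{-4})$ | $\tilde O(T^{-1/3})$ |
| **SEG-SS** | none | $O(T^{-4})$ | $O(T^{-1/3})$ † |
| **SEG-SS** | Lipschitz | $O(T^{-8})$ | $O(T^{-3/5})$ † |
| **Any admissible schedule** | none | $\tilde\Omega(T^{-4})$ ‡ | – |
| **Any admissible schedule** | Lipschitz | $\Omega(T^{-8})$ | – |

† With anchoring. ‡ When $\sum_t\lvert\beta_t\rvert$ is polylogarithmic in $T$, as it is for SEG-SS.

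Our results concern the exponent of $T$. The epoch length and the constants in the upper bounds depend on $n$, and we do not quantify this dependence. SEG-SS is not proposed as a practical method.

## 2 Related Works

**Shuffling and bias reduction.** Random reshuffling gives $\tilde O(1/(nK^2))$ for both gradient descent-ascent [4] and SEG [3]. Flip-flop is due to Rajput et al. [5]. Shaw and Whalley [6] interpret it as a symmetric splitting and, using momentum, obtain mean squared error $O(\eta^4)$ in minimization. Richardson extrapolation of two reshuffled runs gives bias $O(\eta^3)$ with mean squared error $O(\eta^2)$ [7]. Lower bounds for SGD under arbitrary permutations appear in [5, 8]. Variance reduction [9] achieves faster rates by storing additional gradient information, so it falls outside (1).

**Negative stepsizes.** Negative coefficients are the classical way to raise the order of a splitting method [10], and are necessary beyond order two [11, 12]. Those constructions cancel Taylor terms and use correspondingly many derivatives. Ours must cancel remainders that have no further expansion. Shugart and Altschuler [13] make deterministic descent-ascent converge using negative stepsizes that differ between the players. Here both players use the same stepsizes.

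**Tools.** Our reference method uses the algebraic stability identity for Runge–Kutta methods [14]. Lemma C.4 is a discrete, group-valued relative of a theorem of Antonelli and Le Donne [15]. Lemma A.2 is standard in the theory of augmentation ideals [16]. The one-signed drift in our lower bound is analogous to the bad brackets of control theory [17]. We prove everything that we need from these areas.

## 3 Notations and Problem Settings

Write $[n]=\{1,\dots,n\}$. Fix $\gamma\in[0,1]$ and positive constants $L,M,\sigma,R$.

**Assumption 3.1 (Smoothness).** Each $F_i$ is $L$-Lipschitz. If $\gamma>0$, then also $\|DF_i(z)-DF_i(w)\|\le M\|z-w\|^\gamma$ for all $z,w$.

**Assumption 3.2 (Solution).** There is $z^*$ with $Fz^*=0$, $\|z_0-z^*\|\le R$ and $\max_i\|F_iz^*\|\le\sigma$.

We call $F$ *$\mu$-strongly monotone* if $\langle Fz-Fw,z-w\rangle\ge\mu\|z-w\|^2$ for all $z,w$, and *star-monotone* if $\langle Fz,z-z^*\rangle\ge0$ for all $z$. As in [1], the components need not be monotone.

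A *schedule* is a sequence $(i_t,\alpha_t,\beta_t)_{t<T}$ in $[n]\times\mathbb R^2$. It may be random and may depend on $n$, $T$ and the problem constants. It does not otherwise depend on the instance.

**Definition 3.3 (Admissibility).** A schedule is *admissible* if almost surely $|\alpha_t|,|\beta_t|\le1/L$ and
$$\prod_{t=t_1}^{t_2}\big(1-\beta_t\lambda_{i_t}+\alpha_t\beta_t\lambda_{i_t}^2\big)\le2\qquad\text{for all }t_1\le t_2\text{ and }\lambda\in[0,L]^n.$$

The second condition bounds the amplification of each stretch of the schedule on the scalar problems $F_iz=\lambda_iz$. Every schedule with stepsizes in $[0,1/L]$ is admissible, whatever its order.

## 4 Orders and Stepsizes Cannot Beat $T^{-8}$

**Theorem 4.1.** *Let $n\ge3$ and $L\ge20\mu>0$. Consider an admissible schedule of length $T$, and let $Q\ge1$ be an almost sure bound on $\mu\sum_t|\beta_t|$. There is a $\mu$-strongly monotone minimax problem on $\mathbb R^7\times\mathbb R^7$, satisfying Assumptions 3.1 and 3.2, on which*
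$$\mathbb E\|z_T-z^*\|^2\ge c\,\min\{1,T^\gamma/Q\}^2\;T^{-4-4\gamma}.$$
*Here $c>0$ depends only on $\gamma,L,\mu,M,\sigma,R$. For $\gamma=1$ we may always take $Q=T$, so every admissible schedule has worst-case error at least $cT^{-8}$.*

The proof is in Appendix E. The example has a quantity that vanishes at $z^*$. Steps on one group of components change it by exactly $\beta_t^2-2\alpha_t\beta_t\cos(\xi\alpha_t)$, where we are free to choose the frequency $\xi$. At low frequency, the choice $\alpha_t=\beta_t/2$ of [1] cancels this drift. At a random frequency of order $T$, no choice of $\alpha_t$ does.

The same example separates SEG from stochastic gradient descent-ascent.

**Proposition 4.2.** *In the setting of Theorem 4.1, suppose that all $\alpha_t=0$. Then there is a problem with quadratic components on which $\mathbb E\|z_T-z^*\|^2\ge cT^{-2}$.*

## 5 SEG-SS: SEG with Signed Stepsizes

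A *word* is a finite list $(i_t,a_t,b_t)_{t<N}$. Its epoch map $\Phi_\eta$ runs (1) with $\alpha_t=\eta a_t$ and $\beta_t=\eta b_t$.

### 5.1 Design Principle: Matching the Evaluation Points

#### 5.1.1 Necessity of a New Reference Method

No word matches EG itself to second order. In the divergence example of [1], the components are linear maps with square zero, so every SEG step has determinant one. Their average generates a planar rotation, say at unit speed, for which EG with stepsize $h$ has determinant $1-h^2+h^4$.

We therefore change the reference. Take rational nodes $c_j\in[0,1]$ and positive rational weights $\omega_j$ that integrate polynomials of degree at most $\ell$ exactly over $[0,1]$. The degree $\ell=\ell(n)\ge4$ is given in Lemma C.4. Put
$$\kappa(c,c')=\tfrac12+(c-c')\Big(\tfrac32+6(c-\tfrac12)(c'-\tfrac12)\Big),\qquad\kappa_{jk}=\kappa(c_j,c_k).$$
Integrating polynomials of degree at most three gives
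$$\kappa_{jk}+\kappa_{kj}=1,\quad\sum_k\omega_k\kappa_{jk}=c_j,\quad\sum_k\omega_k\kappa_{jk}c_k=\frac{c_j^2}2,\quad\sum_j\omega_j\kappa_{jk}=1-c_k. \tag{2}$$
Our reference is the implicit method
$$P_j=z-n\eta\sum_k\omega_k\kappa_{jk}FP_k,\qquad\mathcal R_\eta z=z-n\eta\sum_j\omega_jFP_j.$$
It involves only the full operator $F$, and the contraction principle defines it for small $\eta$. The first identity in (2) yields
$$\|\mathcal R_\eta z-z^*\|^2=\|z-z^*\|^2-2n\eta\sum_j\omega_j\langle FP_j,P_j-z^*\rangle. \tag{3}$$

#### 5.1.2 Designing SEG-SS

Within $O(\eta)$ of the start of an epoch, the nonlinear remainder of $F_i$ has Lipschitz constant $O(\eta^\gamma)$. Suppose that two evaluations of $F_i$ have opposite weights and lie $O(\eta^{2+\gamma})$ apart. Their remainders then cancel in the update up to $O(\eta^{3+2\gamma})$. We arrange for all evaluations to cancel in this way, except those at the points $P_j$.

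**Theorem 5.1.** *For every $n$ there is a word, depending only on $n$, with the following property. Under Assumption 3.1, if $\max_i\|F_iz\|\le G$ and $0<\eta\le\bar\eta$, then*
$$\|\Phi_\eta z-\mathcal R_\eta z\|\le C\eta^{3+2\gamma}.$$
*The constants $C,\bar\eta>0$ depend only on $n,\gamma,L,M,G$.*

The proof occupies Appendices B and C. SEG-SS is the iteration $z^{k+1}=\Phi_{\eta_k}z^k$ with $z^0=z_0$, so $K$ epochs take $T=NK$ steps. The components may be relabeled arbitrarily in each epoch. The word can also be run inside any without-replacement order, in at most $N$ passes, by assigning stepsize zero to unwanted indices.

### 5.2 Convergence Analysis of SEG-SS

The following bounds are deterministic. Their constants depend on $n$ and the problem constants, but not on the dimension. The proofs are in Appendix D.

**Theorem 5.2.** *Let $F$ be $\mu$-strongly monotone, and let Assumptions 3.1 and 3.2 hold. For a sufficiently large constant $k_0$, SEG-SS with $\eta_k=10/(n\mu(k+k_0))$ satisfies*
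$$\|z^K-z^*\|^2\le R^2\Big(\frac{k_0}{K+k_0}\Big)^{4+4\gamma}\qquad\text{for all }K.$$
*Its schedule is admissible and has $\mu\sum_{t<T}|\beta_t|=O(\log T)$.*

Thus Theorem 4.1 is attained up to a constant for $\gamma>0$, and up to $\log^2T$ for $\gamma=0$.

**Theorem 5.3.** *Let $F$ be star-monotone, and let Assumptions 3.1 and 3.2 hold. Run $z^{k+1}=\frac12(z^k+\Phi_\eta z^k)$ with $\eta=c_0K^{-1/(3+2\gamma)}$, where $c_0>0$ is a sufficiently small constant. Then*
$$\min_{k<K}\|Fz^k\|^2=O\big(K^{-(1+2\gamma)/(3+2\gamma)}\big).$$

## 6 Conclusion

Under the smoothness assumed in [1], plain SEG steps can raise the strongly monotone exponent from 4 to 8, and admissible schedules can raise it no further. Our lower bound does not cover anchoring, adaptive stepsizes or inadmissible schedules, and we do not claim that Theorem 5.3 is optimal. It also remains open whether Theorem 5.1 holds with a word of length polynomial in $n$.

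## A Useful Lemmata

In Appendices A–C, measures are signed and finitely supported. A *rational* measure has rational atoms and masses. An *integer* measure has rational atoms and integer masses.

**Lemma A.1.** *For every $\ell$, the nodes and weights of Section 5.1.1 exist.*

*Proof.* The vector $(\frac12,\dots,\frac1{\ell+1})$ lies in the convex hull of $\{(c,\dots,c^\ell):c\in\mathbb Q\cap[0,1]\}$. Otherwise, separation gives a nonzero polynomial that is nonnegative on $[0,1]$ and has integral zero. A feasible rational linear program has a rational solution. Discard the zero weights. ∎

Integer measures on $\mathbb Q^m$ form a ring under convolution. Let $\mathcal J$ be the ideal of those with total mass zero. A map $\psi$ from $\mathbb Q^m$ to an abelian group has *degree at most $\ell$* if $\int\psi\,d\rho=0$ for all $\rho\in\mathcal J^{\ell+1}$.

**Lemma A.2.**

*(a) Suppose that for each basis vector $e_j$ and each $t\in\mathbb Q$, the $(\ell_j+1)$-fold difference of $\psi$ with increment $te_j$ vanishes. Then $\psi$ has degree at most $\sum_j\ell_j$.*

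*(b) An integer measure that annihilates all polynomials of degree at most $\ell$ belongs to $\mathcal J^{\ell+1}$.*

*(c) Any rational values of the moments of degrees $1,\dots,\ell$ are attained by an element of $\mathcal J$.*

*Proof.* (a) The ideal $\mathcal J^k$ is generated by products of $k$ factors $\delta_{te_j}-\delta_0$. If $k>\sum_j\ell_j$, some $j$ occurs at least $\ell_j+1$ times. Its increments are integer multiples of a common $t$, so the product is divisible by $(\delta_{te_j}-\delta_0)^{\ell_j+1}$.

(b, c) The products $\prod_{j=1}^k(\delta_{v_j}-\delta_0)$ generate $\mathcal J^k/\mathcal J^{k+1}$. In this quotient they are symmetric and additive in each $v_j$. Since $\mathbb Q\otimes_{\mathbb Z}\mathbb Q=\mathbb Q$, we obtain a surjection from the rational forms of degree $k$ onto $\mathcal J^k/\mathcal J^{k+1}$, sending $\prod_j\langle v_j,\xi\rangle$ to that product.

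The degree-$k$ part of the ring homomorphism $\rho\mapsto\int e^{\langle v,\xi\rangle}d\rho(v)$ is a left inverse of this surjection. Hence elements of $\mathcal J^k$ have vanishing moments below degree $k$, and the degree-$k$ moments map $\mathcal J^k/\mathcal J^{k+1}$ bijectively onto all rational values. Both claims follow by induction on $k$. ∎

## B Within-Epoch Error Analysis

Both $\Phi_\eta$ and $\mathcal R_\eta$ have the form
$$U_p=z-\eta\sum_qA_{pq}F_{i(q)}U_q,\qquad z^+=z-\eta\sum_pB_pF_{i(p)}U_p, \tag{4}$$
with finitely many stages. We record such a method using polynomials in noncommuting variables $X_1,\dots,X_n$, modulo terms of degree at least five. Put $X=\sum_iX_i$, and define
$$\hat U_p=1+\sum_qA_{pq}X_{i(q)}\hat U_q,\qquad S=1+\sum_pB_pX_{i(p)}\hat U_p.$$
Let $U_{\le2}$ be the truncation of $U$ to degree two, and let $x(U)\in\mathbb R^n$ be its vector of linear coefficients. Set
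$$\mathsf m=\sum_pB_p\,\delta_{(i(p),\,(\hat U_p)_{\le2})},\qquad\mathsf m'=\sum_{p,q}B_pA_{pq}\,\delta_{(i(p),\,i(q),\,x(\hat U_q))}.$$
Note that $\mathsf m$ determines $S$ through degree three.

**Lemma B.1.** *Under the hypotheses of Theorem 5.1, two methods (4) with the same $(S,\mathsf m,\mathsf m')$ have outputs that differ by $O(\eta^{3+2\gamma})$.*

*Proof.* Write $-F_i(z+u)=g_i+J_iu+\varrho_i(u)$, where $g_i=-F_iz$. Take $J_i=-DF_i(z)$ if $\gamma>0$ and $J_i=0$ if $\gamma=0$. For $\|u\|=O(\eta)$, the remainder $\varrho_i$ has size $O(\eta^{1+\gamma})$ and Lipschitz constant $O(\eta^\gamma)$.

Let $u_p=U_p-z=O(\eta)$. Let $\bar u_p$ and $\bar z^+$ be the stage displacements and the output when all remainders are dropped. Their expansions through order $\eta^4$ are obtained from $\hat U_p-1$ and $S-1$ by the substitution
$$X_{i_1}\cdots X_{i_k}\mapsto\eta^kJ_{i_1}\cdots J_{i_{k-1}}g_{i_k}.$$
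In particular, $S$ determines $\bar z^+$ up to $O(\eta^5)$. Let $u_p^{(1)}$ and $u_p^{(2)}$ be the expansions of $\bar u_p$ through orders one and two.

The errors $e_p=u_p-\bar u_p$ satisfy
$$e_p=\eta\sum_qA_{pq}\big(J_{i(q)}e_q+\varrho_{i(q)}(u_q)\big),$$
so $e_p=O(\eta^{2+\gamma})$. Therefore $u_p-u_p^{(1)}=O(\eta^2)$ and $u_p-u_p^{(2)}=O(\eta^{2+\gamma})$. Substituting back,
$$e_p=\eta\sum_qA_{pq}\varrho_{i(q)}(u_q^{(1)})+O(\eta^{3+\gamma}).$$
Since $z^+-\bar z^+=\eta\sum_pB_p(J_{i(p)}e_p+\varrho_{i(p)}(u_p))$, we get
$$z^+=\bar z^++\eta\sum_pB_p\varrho_{i(p)}(u_p^{(2)})+\eta^2\sum_{p,q}B_pA_{pq}J_{i(p)}\varrho_{i(q)}(u_q^{(1)})+O(\eta^{3+2\gamma}+\eta^{4+\gamma}).$$
The two sums are determined by $\mathsf m$ and $\mathsf m'$, respectively. Finally, $3+2\gamma\le4+\gamma\le5$. ∎

For a word, the formal stages are
$$Z_0=1,\qquad W_t=(1+a_tX_{i_t})Z_t,\qquad Z_{t+1}=Z_t+b_tX_{i_t}W_t.$$
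Thus $S=Z_N$ and $\mathsf m=\sum_tb_t\delta_{(i_t,(W_t)_{\le2})}$. Define also
$$\mathsf k=\sum_tb_t\big(a_t\delta_{(i_t,x(Z_t))}+(a_t-b_t)\delta_{(i_t,x(W_t))}\big).$$
The part of $\mathsf m'$ with first index $l$ is
$$\mathsf m'_l=\sum_{t:\,i_t=l}b_t\Big(a_t\delta_{(l,x(Z_t))}+\sum_{r<t}b_r\delta_{(i_r,x(W_r))}\Big).$$
Exchange the sums and use $\sum_{t>r,\,i_t=l}b_t=x_l(S)-x_l(W_r)+(a_r-b_r)\mathbf 1_{i_r=l}$. This gives
$$\mathsf m'_l=\int\big(x_l(S)-x_l(U)\big)\,\delta_{(i,x(U))}\,d\mathsf m(i,U)+\mathsf k|_{i=l}. \tag{5}$$

**Lemma B.2.** *Theorem 5.1 holds for any word with*
$$S=e^X,\qquad\mathsf m=\tau:=\sum_{i,j}\omega_j\,\delta_{(i,(e^{c_jX})_{\le2})},\qquad\mathsf k=0. \tag{6}$$

*Proof.* By (2), the formal stages of $\mathcal R_\eta$ are
$$\hat P_j=1+c_jX+\tfrac12c_j^2X^2+\Big(\tfrac12\sum_k\omega_k\kappa_{jk}c_k^2\Big)X^3+\cdots.$$
So its measure $\mathsf m$ is $\tau$. Its polynomial $S$ equals $e^X$, the coefficient of $X^4$ being $\frac12\sum_k\omega_k(1-c_k)c_k^2=\frac1{24}$. Its measure $\mathsf m'_l$ is $\sum_{i,k}\omega_k(1-c_k)\delta_{(i,c_k\mathbf 1)}$, which is also what (5) gives under (6). Apply Lemma B.1. ∎

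## C Construction of the Word

### C.1 Words in a Single Component

In this subsection there is one variable $X$, and we drop the component index. We represent $Z_{\le2}$ by the *state* $(x,d)$, where $\log Z=xX+dX^2+\cdots$. A step $(a,b)$ multiplies $Z$ by $1+bX+abX^2$. From $(x,d)$, it has the following effects:

- the state becomes $(x+b,\ d+ab-b^2/2)$;
- $\mathsf m$ gains $b\,\delta_{(x+a,\ d-a^2/2)}$;
- $\mathsf k$ gains $b\,(a\delta_x+(a-b)\delta_{x+a})$;
- the coefficient $\phi$ of $X^4$ in $\log Z$ gains $ab^3-a^2b^2/2-b^4/4$.

Call a word *silent* if $\mathsf m=0$. A silent word has $S=1+\phi X^4$, so it returns to its starting state. It can therefore be inserted into another word without affecting the contributions of the other steps.

Scaling all stepsizes by $r\in\mathbb R$ preserves silence. It dilates the atoms of $\mathsf k$ by $r$ about the starting point, multiplies their masses by $r^2$, and multiplies $\phi$ by $r^4$.

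**Lemma C.1.** *Every rational measure on $\mathbb Q^2$ is the measure $\mathsf m$ of a word with rational stepsizes.*

*Proof.* The pair of steps $(a,b),(a-b,-b)$ returns to its starting state $(x,d)$. It adds to $\mathsf m$ the measure
$$b\big(\delta_{(p,h)}-\delta_{(p,\,h+b(2a-b))}\big),\qquad p=x+a,\quad h=d-a^2/2. \tag{7}$$
The corresponding pair for $(-a,-b)$, started at $(x+2a,d)$, adds the negative of (7). We can go to that state by the step $(a,2a)$ and return by $(-a,-2a)$, and these two steps cancel in $\mathsf m$. Hence the effect of any rational step on the state and on $\mathsf m$ can be undone. The same then holds for any rational word.

Any rational state can be reached from any other in two steps. By travelling to a state, performing a pair and undoing the travel, we can add any rational measure $b(\delta_{(p,h)}-\delta_{(p,h')})$ to $\mathsf m$.

To obtain $\sum_jb_j\delta_{(p_j,h_j)}$, take steps of weights $b_j$, choosing each $a$ so that $x+a=p_j$. Then correct the second coordinates by adding such measures. ∎

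The next lemma removes an apparent sign obstruction. Write $\Delta_k=\delta_{k-1}-2\delta_k+\delta_{k+1}$.

**Lemma C.2.**

*(a) For every real $\phi$ there is a silent word with $\mathsf k=0$ and $S=1+\phi X^4$.*

*(b) From any rational state, a silent word can add to $\mathsf k$ any rational measure with zero mass and zero first moment.*

*Proof.* The word $\mathsf T=(1,2),(-1,-2)$, started at $x=k-1$, is silent with $\mathsf k=2\Delta_k$ and $\phi=4$. So is its scaling by $-1$, started at $k+1$. Call either word a *tent at $k$*.

Now consider the following word $\mathsf H_P$, started at $(-2,0)$.

| Step $(a,b)$ | Atom of $\mathsf m$ | New state |
|---|---|---|
| $(2,2)$ | $(0,-2)$ | $(0,2)$ |
| $(P,1)$ | $(P,\,2-P^2/2)$ | $(1,\,3/2+P)$ |
| $(-P-1,1)$ | $(-P,\,1-P^2/2)$ | $(2,0)$ |
| $(-2,-2)$ | $(0,-2)$ | $(0,2)$ |
| $(P,-1)$ | $(P,\,2-P^2/2)$ | $(-1,\,3/2-P)$ |
| $(1-P,-1)$ | $(-P,\,1-P^2/2)$ | $(-2,0)$ |

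It is silent, and summing the contributions gives
$$\mathsf k=4\delta_{-2}+4\delta_2+(P-1)\delta_{-1}-(P+1)\delta_1-2\delta_P-4\delta_{-P},\qquad\phi=4-2P^2.$$
For $P=3$, this is $\mathsf k=-4\Delta_{-2}-4\Delta_{-1}-2\Delta_0-2\Delta_2$ and $\phi=-14$. For $P=2$, it is $\mathsf k=\Delta_0+2\Delta_1$ and $\phi=-4$.

Since $\mathsf H_3$ visits every $x\in\{-2,\dots,2\}$, we can form two silent words with $\mathsf k=0$.

- Insert tents at $-2,-2,-1,-1,0,2$ into $\mathsf H_3$. Then $\phi=-14+24=10$.
- When $\mathsf H_3$ reaches $x=2$, insert two copies of $\mathsf H_2$ scaled by $-1$. They add $2\Delta_0+4\Delta_{-1}$. Also insert tents at $-2,-2,2$. Then $\phi=-14-8+12=-10$.

Scaling these two words proves (a).

For (b), omit one tent at $-1$ from the first word. What remains is silent, starts at $-2$ and has $\mathsf k=-2\Delta_{-1}$. Scaling this word and $\mathsf T$, we can add either of
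$$\pm2r^2(\delta_x-2\delta_{x+r}+\delta_{x+2r}) \tag{8}$$
at the current position $x$. We can also add (8) at any other position. Indeed, travel there and back by the two steps of a scaled $\mathsf T$, and then cancel the travel by (8) with the minus sign.

Given a measure as in (b), choose an integer $1/r$ so divisible that its atoms lie in $r\mathbb Z$ and its masses in $2r^2\mathbb Z$. Summing its masses twice expresses it as a finite sum of measures (8). ∎

A *rule for* $\beta\in\mathbb Q$ is a rational measure $\nu$ with $\int P\,d\nu=\int_0^\beta P(t)\,dt$ for every polynomial $P$ of degree at most three. Rules exist by interpolation at four rational nodes.

**Proposition C.3.** *For every rule $\nu=\sum_j\nu_j\delta_{p_j}$ for $\beta$, some word has $S=e^{\beta X}$, $\mathsf m=\sum_j\nu_j\delta_{(p_j,0)}$ and $\mathsf k=0$.*

*Proof.* Lemma C.1 gives a rational word with this $\mathsf m$. The coefficients of $X,X^2,X^3$ in $S$ are the integrals of $1,p,p^2/2$ against $\nu$, namely $\beta,\beta^2/2,\beta^3/6$. The last two are also the mass and the first moment of $\mathsf m'$.

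These equal $\int(\beta-p)\,d\nu$ and $\int(\beta-p)p\,d\nu$, respectively. By (5), the mass and first moment of $\mathsf k$ therefore vanish. Cancel $\mathsf k$ by Lemma C.2(b), and then correct the coefficient of $X^4$ by Lemma C.2(a). ∎

### C.2 Combining the Components

Let $\Gamma$ be the group of elements
$$\exp\Big(\sum_ix_iX_i+\sum_{i<j}y_{ij}[X_i,X_j]\Big),\qquad x_i,y_{ij}\in\mathbb Q,$$
computed modulo terms of degree at least three. We identify $\Gamma$ with a rational vector space through the coordinates $(x,y)$. It is generated by the elements $E_i(t)=(e^{tX_i})_{\le2}$, and
$$\log(E_i(t)g)=\log g+tX_i+\tfrac t2[X_i,\log g]. \tag{9}$$
So $t\mapsto E_i(t)g$ is an affinely parametrized line, which we call an *$i$-line*.

A *move* is a word from Proposition C.3, run on some component $i$. Appended to a word ending at $Z$, with $g=Z_{\le2}$, it replaces $Z$ by $e^{\beta X_i}Z$. It leaves $\mathsf k$ unchanged and adds to $\mathsf m$ the measure
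$$\nu_{i,g}=\sum_j\nu_j\,\delta_{(i,E_i(p_j)g)}.$$
A move can be retraced with the opposite contribution to $\mathsf m$, because $-\nu$ translated by $-\beta$ is a rule for $-\beta$.

Let $\mathcal M$ be the additive group of rational measures on $[n]\times\Gamma$. The measures $\mathsf m$ of sequences of moves from $1$ back to $1$ in $\Gamma$ form a subgroup $\mathcal Z$. Define $\Psi(g)\in\mathcal M/\mathcal Z$ as the class of $\mathsf m$ for any sequence of moves from $1$ to $g$. Retracing shows that this is well defined, and $\Psi(1)=0$.

Suppose that an integer measure $\rho$ and a rational measure $\nu$ on $\mathbb Q$ satisfy $\int P\,d\rho=\int P'\,d\nu$ whenever $\deg P\le4$. We claim that
$$\int\Psi(E_i(t)g)\,d\rho(t)=\nu_{i,g}\pmod{\mathcal Z}. \tag{10}$$
To see this, choose a rule $\nu^t$ for each atom $t$ of $\rho$. Since $\rho$ has mass zero, the left side is the class of $\int\nu^t_{i,g}\,d\rho(t)$. The difference $\nu-\int\nu^t\,d\rho(t)$ is a rule for $0$, so it contributes an element of $\mathcal Z$.

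**Lemma C.4.** *Let $m=\binom n2$. The map $\Psi$ has degree at most $\ell:=n(4+124m)+124m$.*

*Proof.* Let $\mathcal I$ be the set of $\rho$ in the group ring $\mathbb Z[\Gamma]$ such that $\sum_h\rho(h)\Psi(hg)=0$ for all $g$. It is a right ideal. Take $U=E_i(s)$ and $V=E_j(1)$. By (10) with $\nu=0$, both $(U-1)^5$ and $(V-1)^5$ lie in $\mathcal I$.

We have $VU=qUV$, where $q=1+s[X_j,X_i]\in\Gamma$ is central. Put
$$p(U)=\prod_{k=1}^5(U-q^k)^5\in\mathbb Z[\Gamma].$$
For $1\le k\le5$, the element $V^kp(U)=p(q^kU)V^k$ has $(U-1)^5$ as a left factor, so it lies in $\mathcal I$. Expanding $(V-1)^5p(U)\in\mathcal I$ now shows that $p(U)\in\mathcal I$.

In the commutative ring $\mathbb Z[U,q]$, the difference $p(U)-p(1)$ is divisible by $U-1$. Hence $p(1)^5=\prod_{k=1}^5(1-q^k)^{25}$ lies in $\mathcal I$, and so does its multiple $(q^{60}-1)^{125}$. Since $s\in\mathbb Q$ is arbitrary, $\Psi$ has degree at most $124$ along each $y$-coordinate.

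Now fix the coordinates $x_j$ with $j\ne i$. By (9), the $i$-lines in this affine subspace are parallel, and $\Psi$ has degree at most four along them. Their direction and the $y$-directions form a basis. Lemma A.2(a) gives degree at most $4+124m$ on the subspace, and in particular along $x_i$. A second application of Lemma A.2(a) finishes the proof. ∎

**Proof of Theorem 5.1.** Put $g(c)=(e^{cX})_{\le2}$. By Lemma A.2(c), there are integer measures $\rho_j$ on $\mathbb Q$ with $\int P\,d\rho_j=\omega_jP'(0)$ whenever $\deg P\le\ell$.

By (9), the directions of the $n$ lines through $g(c)$ sum to $X$. Hence, for every polynomial $P$ on $\Gamma$ of degree at most $\ell$,
$$\sum_{i,j}\int P\big(E_i(t)g(c_j)\big)\,d\rho_j(t)=\sum_j\omega_j\,(P\circ g)'(c_j)=P(g(1))-P(1).$$
The two outer expressions are integer combinations of values of $P$. By Lemmas A.2(b) and C.4, they remain equal when $P$ is replaced by $\Psi$.

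Applying (10) with $\nu=\omega_j\delta_0$ gives $\Psi(g(1))=\tau$ modulo $\mathcal Z$. Take any sequence of moves from $1$ to $g(1)$ and prepend a suitable closed sequence. We obtain a word with $\mathsf m=\tau$ and $\mathsf k=0$.

It remains to check that $S=e^X$. Through degree three, this follows from $\mathsf m=\tau$. For degree four, interpolate each move by $t\mapsto e^{tX_i}Z$, and let superscripts denote coefficients of monomials. Along this path, $dZ^{ijk}=Z^{jk}dx_i$ and $dZ^{lijk}=Z^{ijk}dx_l$. Integration by parts gives
$$S^{lijk}=\int(1-x_l)\,Z^{jk}\,dx_i.$$
On each move the integrand has degree at most three in $t$, so the rule of that move integrates it exactly. Thus $S^{lijk}=\sum_r\omega_r(1-c_r)c_r^2/2=1/24$. This proves (6), and Lemma B.2 applies. ∎

## D Convergence Bounds

To verify (3), expand the square and substitute $z=P_j+n\eta\sum_k\omega_k\kappa_{jk}FP_k$ in the $j$-th inner product. The terms of order $\eta^2$ cancel because $\kappa_{jk}+\kappa_{kj}=1$.

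For small $\eta$, the stage equations also give
$$\|P_j-z\|=O(\eta\|Fz\|),\qquad\mathcal R_\eta z-z=-n\eta Fz+O(\eta^2\|Fz\|). \tag{11}$$
We use Theorem 5.1 on the ball $\|z-z^*\|\le2R$, with $G=\sigma+2LR$. Write $d_k=\|z^k-z^*\|$.

**Proof of Theorem 5.2.** By (11), $\|P_j-z^*\|^2\ge\frac12\|z-z^*\|^2$ for small $\eta$. Then (3) gives $\|\mathcal R_\eta z-z^*\|\le(1-n\mu\eta/2)\|z-z^*\|$.

Put $q=2+2\gamma\le4$ and $m=k+k_0$. While $d_k\le R$,
$$d_{k+1}\le(1-5/m)d_k+C'm^{-q-1},$$
where $C'$ does not depend on $k_0$. Choose $k_0$ large enough that $A:=Rk_0^q\ge C'$. If $d_k\le Am^{-q}$, then
$$d_{k+1}\le Am^{-q}(1-4/m)\le A(m+1)^{-q}.$$
Induction proves the rate and keeps the iterates in the ball.

For admissibility, consider $F_iz=\lambda_iz$. An epoch multiplies $z$ by a polynomial in the $\eta\lambda_i$ that agrees with $\exp(-\eta\sum_i\lambda_i)$ through degree four. This factor lies in $[0,1]$ for small $\eta$. Any stretch consists of whole epochs and at most two partial epochs, each partial one contributing $1+O(\eta_0)$. So the schedule is admissible for large $k_0$. The last claim follows by summing $\eta_k$. ∎

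**Proof of Theorem 5.3.** By (3), (11) and the parallelogram law, for small $\eta$,
$$\Big\|\frac{z+\mathcal R_\eta z}2-z^*\Big\|^2\le\|z-z^*\|^2-\frac14\|\mathcal R_\eta z-z\|^2\le\|z-z^*\|^2-\frac{n^2\eta^2}8\|Fz\|^2.$$
Choose $c_0$ so that $C\eta^{3+2\gamma}\le R/K$. Then $d_{k+1}\le d_k+R/K$, so $d_k\le2R$ for $k\le K$. It follows that
$$d_{k+1}^2\le d_k^2-\frac{n^2\eta^2}8\|Fz^k\|^2+\frac{5R^2}K.$$
Summing gives $\min_{k<K}\|Fz^k\|^2\le48R^2/(n^2\eta^2K)$. ∎

## E Proof of Lower Bounds

Divide the operators by $10\mu$ and multiply the stepsizes by $10\mu$. We may then assume
$$\mu=\tfrac1{10},\qquad L\ge2,\qquad|\alpha_t|,|\beta_t|\le\tfrac12,\qquad\sum_t|\beta_t|\le10Q.$$
We give a distribution over instances that does not depend on the schedule, and bound the average error of each deterministic admissible schedule. Fubini's theorem then covers random schedules.

### E.1 The Hard Instances

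Split $[n]$ into three groups whose sizes differ by at most one. Name them $I_0,I_1,I_2$ in uniformly random order. The fractions $\pi_k=|I_k|/n$ lie in $[\frac15,\frac12]$ and satisfy $\pi_0/\pi_k\le2$.

Let $s,\epsilon\in(0,\frac1{41}]$ be small constants, and let $s\lambda$ be uniform on $[100T,200T]$, independently of the naming. Put
$$\theta=\min\{1,T^\gamma/Q\},\qquad A_1=\epsilon\theta\lambda^{-1-\gamma},\qquad A_2=\epsilon\lambda^{-\gamma},\qquad e(u)=(\cos\lambda u,\sin\lambda u).$$
Fix a smooth, compactly supported $\chi$ on $\mathbb R^2$ that equals one on the unit disk. For $\zeta=(u,v_1,v_2,p,r)\in\mathbb R^7$, where $v_1,v_2\in\mathbb R^2$, write $v=v_1+v_2$ and define
$$H_i(\zeta)=\begin{cases}\big(s,\ A_1e(u),\ A_1e(u),\ A_2\langle e(u),v\rangle\chi(\lambda v),\ r\big),&i\in I_0,\\(u,\ v_1,\ 0,\ p,\ r),&i\in I_1,\\(u,\ 0,\ v_2,\ p,\ r),&i\in I_2.\end{cases}$$

We now realize these fields by saddle gradients. They have the form
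$$H_i(\zeta)=D_i\zeta+h_i+\epsilon\lambda^{-1-\gamma}N_i(\lambda\zeta).$$
Here $D_i$ is a diagonal $0/1$ matrix, $\frac1n\sum_iD_i\succeq\frac15I$, and $\|h_i\|\le s$. The map $N_i$ and its first three derivatives are bounded by an absolute constant. In the orthogonal coordinates $\zeta=(x+y)/\sqrt2$ and $\zeta'=(x-y)/\sqrt2$, set
$$f_i=\langle\zeta',D_i\zeta+h_i\rangle+\epsilon\lambda^{-2-\gamma}\langle\sin(\lambda\zeta'),N_i(\lambda\zeta)\rangle,$$
with the sine taken coordinatewise. In these coordinates $F_i=(\nabla_{\zeta'}f_i,\nabla_\zeta f_i)$, so $F_i(\zeta,0)=(H_i(\zeta),0)$. We start from $\zeta'=0$ and $\zeta=(0,0,0,0,R/2)$. SEG then runs exactly on the fields $H_i$.

The Jacobian of $F_i$ is $\operatorname{diag}(D_i,D_i)$ plus a term of norm $O(\epsilon)$. Moreover,
$$\|DF_i(z)-DF_i(w)\|=O\big(\epsilon\lambda^{-\gamma}\min\{1,\lambda\|z-w\|\}\big)=O(\epsilon\|z-w\|^\gamma).$$
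So for small $\epsilon$, Assumption 3.1 holds and $F$ is $\frac1{10}$-strongly monotone.

The solution has $\zeta'=0$ and
$$u^*=-\frac{s\pi_0}{1-\pi_0},\qquad v_k^*=-\frac{\pi_0}{\pi_k}A_1e(u^*),\qquad p^*=\frac{\pi_0^2}{\pi_1\pi_2}A_1A_2,\qquad r^*=0,$$
where the cutoff equals one. Assumption 3.2 therefore holds once $s$ and $\epsilon$ are small in terms of $\sigma$ and $R$.

### E.2 Proof of Theorem 4.1

Put $\rho_t=1-\beta_t+\alpha_t\beta_t$. The stepsize bounds give $\rho_t\ge1-\frac32|\beta_t|\ge e^{-3|\beta_t|}$.

**Case 1: $\sum_t|\beta_t|<1$.** Then $r_T\ge e^{-3}R/2$, and the claim follows.

**Case 2: $\sum_t|\beta_t|\ge1$.** Define
$$V_k=v_k/A_1,\qquad Y=p/(A_1A_2),\qquad\mathcal E=\langle V_1,V_2\rangle-Y.$$
The quantity $\mathcal E$ vanishes both at the initial point and at $z^*$.

A step in $I_k$, for $k=1,2$, multiplies $V_k$ and $Y$ by $\rho_t$ and fixes $V_{3-k}$. It therefore multiplies $\mathcal E$ by $\rho_t$.

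A step in $I_0$ moves each $V_k$ by a vector of length $|\beta_t|$. By admissibility, $\|V_k\|\le20Q$ at every iterate. Hence $\|\lambda v\|\le41Q\epsilon\theta\lambda^{-\gamma}\le1$ at both evaluation points of each $I_0$-step, and the cutoff equals one there.

With $e=e(u_t)$ and $e'=e(u_t-\alpha_ts)$, such a step is
$$V_k\mapsto V_k-\beta_te',\qquad Y\mapsto Y-\beta_t\langle e',V_1+V_2-2\alpha_te\rangle.$$
It adds exactly $\beta_t^2-2\alpha_t\beta_t\cos(s\lambda\alpha_t)$ to $\mathcal E$. Consequently
$$\mathcal E_T=\sum_{t:\,i_t\in I_0}\Pi_t\big(\beta_t^2-2\alpha_t\beta_t\cos(s\lambda\alpha_t)\big),\qquad\Pi_t=\prod_{t'>t,\ i_{t'}\notin I_0}\rho_{t'}\in(0,2]. \tag{12}$$
The weights $\Pi_t$ do not depend on $\lambda$.

For every real $\alpha$,
$$\big|\mathbb E_\lambda[\alpha\cos(s\lambda\alpha)]\big|=\frac{|\sin(200T\alpha)-\sin(100T\alpha)|}{100T}\le\frac1{50T}.$$
Since $\beta^2-\frac{|\beta|}{25T}\ge\frac{\beta^2}2-\frac1{1250T^2}$, equation (12) yields
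$$\mathbb E_\lambda\mathcal E_T\ge\frac12\sum_{t:\,i_t\in I_0}\Pi_t\beta_t^2-\frac1{625T}.$$

Take the shortest final stretch of the schedule on which $\sum|\beta_t|\ge1$. Throughout this stretch $\Pi_t\ge e^{-3}$, and Cauchy–Schwarz gives $\sum\beta_t^2\ge1/T$ on it. Some group carries at least a third of this sum. With probability at least $1/3$ such a group is $I_0$, and then
$$\mathbb E_\lambda\mathcal E_T\ge\frac{e^{-3}}{6T}-\frac1{625T}\ge\frac1{200T}.$$

It remains to convert this to a distance. Let $\delta=\|z_T-z^*\|/(A_1A_2)$. Since $A_2\le1$, each of $V_1,V_2,Y$ is within $\delta$ of its value at $z^*$. Using $\|V_k^*\|\le2$, we get $\mathcal E_T\le5\delta+\delta^2$. On the event above, this forces $\mathbb E_\lambda\delta^2\ge(1200T)^{-2}$.

Finally, $A_1A_2\ge\epsilon^2\theta\,(200T/s)^{-1-2\gamma}$. Therefore $\mathbb E\|z_T-z^*\|^2\ge c\,\theta^2\,T^{-4-4\gamma}$. ∎

### E.3 Proof of Proposition 4.2

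In the definition of $H_i$, replace $e(u)$ by a fixed unit vector, drop the cutoff, and take $A_1=A_2=\epsilon$. The functions $f_i=\langle\zeta',H_i(\zeta)\rangle$ are quadratic and satisfy the assumptions for small $s,\epsilon$.

Case 1 is unchanged. In Case 2, equation (12) becomes $\mathcal E_T=\sum_{t:\,i_t\in I_0}\Pi_t\beta_t^2$, which is at least $e^{-3}/(3T)$ with probability at least $1/3$. The same conversion to distance, now with $A_1A_2=\epsilon^2$, gives $\mathbb E\|z_T-z^*\|^2\ge cT^{-2}$. ∎
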